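\documentclass[letterpaper, 10 pt, conference]{IEEEconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
Stochastic Model Predictive Control of distributed linear systems with local resets of the nominal state
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed stochastic model predictive controllers that reset the nominal state to the measurement derive their closed-loop guarantees from a reset decision that is common to the whole network. We ask how much constraint tightening is needed if every subsystem decides for itself. We consider linear networks with independent Gaussian disturbances and half-space chance constraints, and require the tightening to be valid for all causal reset rules. For risk levels up to $0.3$, and for bounded neighborhood sizes and subsystem dimensions, a tightening independent of the network size exists if and only if the worst-case peak-to-peak gain of the error dynamics with resets is bounded. Bounded variances, which suffice for a common reset, are not enough. Two distributed recursions provide valid tightenings whenever they converge. The first is the block diagonal covariance recursion used by Mark and Liu, combined with a nearly Gaussian quantile. The second is optimal up to an explicit factor for scalar subsystems with nonnegative error dynamics. In a tracking example, local resets with the usual tightening drive a violation probability to one as the network grows.
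\end{abstract}

\section{Introduction}
Stochastic Model Predictive Control (MPC) commonly splits the state into a nominal part, which is planned subject to tightened constraints, and a random error. If the disturbance is unbounded, the measured state need not be a feasible initial value for the plan. A standard remedy is to reset the nominal state to the measurement when possible, and to continue from the previous prediction otherwise \cite{farina2013,hewing2018}.

Mark and Liu \cite{mark2021} use this device for reference tracking in a network of coupled subsystems. Their dynamics, cost, constraints and terminal set are distributed, and they tighten the constraints with a block diagonal covariance recursion in which each subsystem multiplies the incoming terms by its number of neighbors. The reset, however, remains global. One subsystem outside its constraints prevents all others from resetting, so that in a large network the reset may practically never happen.

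It is therefore natural to let each subsystem reset on its own. This raises two questions. Which networks still admit closed-loop chance constraint guarantees? And does the inflation in the recursion of \cite{mark2021} already pay for local decisions?

\subsubsection*{Similar work}
For a common reset and central convex unimodal disturbances, convex symmetric Probabilistic Reachable Sets (PRS) of the linear error dynamics remain valid in closed loop \cite[Thm.~3]{hewing2018}. This was extended to a scalar interpolation between measurement and prediction in \cite[Prop.~3]{koehler2022}, see also \cite{schlueter2023}, and applied to networks in \cite{mark2020,mark2021}. The argument needs the entire error vector to be scaled by one number. Other schemes never reset \cite{muntwiler2020}, or always use the measurement and relax the constraints \cite{fiacchini2025}. The covariance recursion of \cite{mark2021} is adapted from \cite{farina2016}, where, to our recollection, each subsystem already selects its own initialization. That scheme follows \cite{farina2013}, whose guarantees concern predicted distributions. We know of no closed-loop guarantee for local resets of dynamically coupled subsystems.

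Our analysis leads to a network version of Lindley's recursion \cite{lindley1952}. For translation invariant averaging on a lattice, this is the serial harness with a wall, which is known to drift away from the wall even if the free process has bounded variance \cite{ferrari2004}. The same mechanism is behind our lower bounds.

\subsubsection*{Contribution}
We treat half-space chance constraints under independent Gaussian disturbances and arbitrary causal local resets. Theorem~\ref{thm:cov} shows that the recursion of \cite{mark2021}, run in closed-loop time, does cover local resets. At a risk of $5\%$ our quantile factor is $1.966$, and no factor below $1.959$ works for all networks. Theorem~\ref{thm:bias} gives a second tightening for networks with a block diagonal Lyapunov function. For scalar subsystems with nonnegative error dynamics and risk at most $0.3$, it is optimal up to a factor that involves only ratios of local variance bounds to noise variances. Our main result, Theorem~\ref{thm:main}, answers the first question for risk at most $0.3$. For bounded neighborhood sizes and subsystem dimensions, a size-independent tightening for all reset rules exists exactly when a size-independent \emph{robust} tube exists for bounded disturbances and arbitrary resets.

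\subsubsection*{Outline}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:mpc} describes the controller. Section~\ref{sec:synthesis} contains the two tightenings and the main result. Section~\ref{sec:example} works out two examples. All proofs are in the appendix.

\section{Preliminaries and problem statement}
\label{sec:prelim}
\subsection{Notations}
We write $\Vert\cdot\Vert$ for the Euclidean and spectral norms, $\Vert x\Vert_P^2=x^\top Px$, and $x^\pm=\max(\pm x,0)$. Inequalities between symmetric matrices refer to the semidefinite order. Vectors are partitioned into blocks $c_i$, $i\in\mathcal M=\{1,\dots,M\}$, and $|c|_1=\sum_i\Vert c_i\Vert$. A vector is \emph{local} (at $i$) if all blocks other than $c_i$ vanish.

Throughout, $g$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We set $\zeta_\eps=\Phi^{-1}(1-\eps)$ and
\begin{align*}
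\psi(x)&=\E(x+g)^+=x\Phi(x)+\varphi(x),\\
\eta(\alpha)&=\E\{g\mid g>\zeta_\alpha\}=\varphi(\zeta_\alpha)/\alpha .
\end{align*}
With $\zeta_1=-\infty$, the function $\eta$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$. Note that
\begin{align}
x\le\psi(x)\le x+\varphi(x)\quad\text{for }x\ge0. \label{eq:psi}
\end{align}

\subsection{Stochastic dynamics and chance constraints}
The subsystems $i\in\mathcal M$ have states $x_i\in\mathbb R^{n_i}$ and evolve as
\begin{align}
x_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+B_iu_i(k)+w_i(k), \label{eq:dyn}
\end{align}
where the neighborhood $\mathcal N_i$ contains $i$, and $x(0)$ is deterministic. The global matrices are $A$ and $B$, and the output is $y=Cx$. Let $d=\max_i|\mathcal N_i|$ and $\bar n=\max_in_i$.

\begin{assum}
\label{ass:noise}
The $w_i(k)$ are independent over $i$ and $k$, and Gaussian with zero mean and covariance $W_i>0$.
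\end{assum}

This assumption holds throughout unless we state otherwise, and $W=\mathrm{diag}(W_1,\dots,W_M)$. Given row vectors $H_l,L_l$, we impose finitely many chance constraints
\begin{align}
\Pp\big(H_lx(k)+L_lu(k)\le h_l\big)\ge1-\eps_l\quad\forall k\ge0. \label{eq:cc}
\end{align}
They may couple several subsystems. Polytopic constraints can be enforced by dividing the risk among the faces.

\section{Stochastic MPC with local resets}
\label{sec:mpc}
\subsection{Controller structure}
As in \cite{mark2021}, the nominal predictions and the applied input are
\begin{align}
z(t+1|k)&=Az(t|k)+Bv(t|k), \label{eq:nominal}\\
u(k)&=v(0|k)+K\big(x(k)-z(0|k)\big), \label{eq:tube}
\end{align}
where $K_{ij}=0$ for $j\notin\mathcal N_i$. The blocks $F_{ij}$ of $F=A+BK$ then have the same sparsity.

\subsection{Initial constraints}
Let $z(1|-1)=x(0)$. Each subsystem has its own variable $\lambda_i(k)\in[0,1]$ and is initialized by
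\begin{align}
z_i(0|k)=\lambda_i(k)z_i(1|k-1)+(1-\lambda_i(k))x_i(k). \label{eq:init}
\end{align}
Thus $\lambda_i=0$ is a reset, and $\lambda_i=1$ keeps the prediction. The initializations in \cite{mark2021,hewing2018,koehler2022} have $\lambda_1=\dots=\lambda_M$.

The errors before and after the decision are $\hat e(k)=x(k)-z(1|k-1)$ and $e(k)=x(k)-z(0|k)$. With $\Lambda(k)=\mathrm{diag}(\lambda_i(k)I_{n_i})$ they satisfy $\hat e(0)=0$ and
\begin{align}
e(k)=\Lambda(k)\hat e(k),\quad \hat e(k+1)=Fe(k)+w(k). \label{eq:error}
\end{align}

\begin{definition}[Rules and patterns]
A \emph{rule} specifies each $\lambda(k)\in[0,1]^M$ as a measurable function of $w(0),\dots,w(k-1)$. A \emph{pattern} is a deterministic sequence $\lambda(k)\in[0,1]^M$.
\end{definition}

\subsection{Chance constraint reformulation}
The rule generated by an MPC depends on the cost, the references and the solver. We therefore look for half-space PRS that do not depend on it.

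\begin{definition}[Margin]
A number $\tau\ge0$ is a \emph{margin} for the direction $c$ at risk $\eps$ if $\Pp(c^\top e(k)>\tau)\le\eps$ for all $k\ge0$ and all rules.
\end{definition}

\begin{remark}
\label{rem:global}
The known guarantee for common resets is of the same type, since the proof of \cite[Prop.~3]{koehler2022} uses only causality. For Schur stable $F$ and all rules with $\lambda_1=\dots=\lambda_M$, it gives $\Pp(|c^\top e(k)|>\zeta_{\eps/2}\Vert c\Vert_\Sigma)\le\eps$, where $\Sigma=F\Sigma F^\top+W$.
\end{remark}

Let $\tau_l$ be a margin for $(H_l+L_lK)^\top$ at risk $\eps_l$, and define
\begin{align*}
\mathbb Z=\{(z,v)\mid H_lz+L_lv\le h_l-\tau_l\ \ \forall l\}.
\end{align*}

\subsection{MPC optimization problem}
We use an artificial steady state $(z_s,v_s)$ as in \cite{limon2008,mark2021} and, for brevity, a terminal equality. Given weights $Q,R,T>0$ and a deterministic, possibly changing reference, the problem at time $k$ is
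\begin{align}
\min_{z,v,z_s,v_s,\lambda}\ &\sum_{t=0}^{N-1}\big(\Vert z(t|k)-z_s\Vert_Q^2+\Vert v(t|k)-v_s\Vert_R^2\big)\nonumber\\
&\quad+\Vert Cz_s-y_{ref}\Vert_T^2 \label{eq:mpc}\\
\text{s.t. }\ &\eqref{eq:nominal},\ (z(t|k),v(t|k))\in\mathbb Z,\quad 0\le t<N,\nonumber\\
&z(N|k)=z_s=Az_s+Bv_s,\ (z_s,v_s)\in\mathbb Z,\nonumber\\
&\eqref{eq:init},\ \lambda(k)\in[0,1]^M.\nonumber
\end{align}
This is a quadratic program in which $\lambda_i$ belongs to subsystem $i$ alone. One may also fix $\lambda(k)$ by any causal logic that preserves feasibility.

\begin{proposition}
\label{prop:mpc}
Let \eqref{eq:mpc} be feasible at $k=0$. Suppose that at each time a feasible point is selected as a measurable function of the available measurements, and \eqref{eq:tube} is applied. Then \eqref{eq:mpc} stays feasible and \eqref{eq:cc} holds in closed loop.
\end{proposition}

It remains to compute margins and to decide when they exist.

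\section{Distributed synthesis}
\label{sec:synthesis}
\subsection{Covariance recursion}
Choose weights $\theta_{ij}>0$ with $\sum_{j\in\mathcal N_i}\theta_{ij}\le1$. Let $\hat\Sigma_i(0)=0$ and
\begin{align}
\hat\Sigma_i(k+1)=\sum_{j\in\mathcal N_i}\theta_{ij}^{-1}F_{ij}\hat\Sigma_j(k)F_{ij}^\top+W_i. \label{eq:cov}
\end{align}
The choice $\theta_{ij}=1/|\mathcal N_i|$ gives the recursion of \cite[Sec.~IV-C]{mark2021}. For $\eps\in(0,1/2]$ define
\begin{align*}
\hat\sigma_k(c)=\sum_{i\in\mathcal M}\Vert c_i\Vert_{\hat\Sigma_i(k)},\qquad
\kappa(\eps)=\eta\big(\tfrac12\eta^{-1}(\zeta_\eps)\big).
\end{align*}

\begin{theorem}
\label{thm:cov}
Let $\eps\in(0,1/2]$.
\begin{enumerate}[(a)]
\item For all rules, all $c$ and all $k\ge0$,
\begin{align}
\Pp\big(c^\top e(k)>\kappa(\eps)\hat\sigma_k(c)\big)\le\eps. \label{eq:covbound}
\end{align}
\item If Gaussianity is dropped from Assumption~\ref{ass:noise}, then still $\Pp(|c^\top e(k)|>\hat\sigma_k(c)/\sqrt\eps)\le\eps$.
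\item Any constant that can replace $\kappa(\eps)$ in \eqref{eq:covbound} for all networks is at least $\zeta_{\eps/2}$, and $\Pp(|g|>\kappa(\eps))/\eps\to1$ as $\eps\to0$. The value $\kappa(1/2)=\sqrt{2/\pi}$ cannot be lowered.
\end{enumerate}
\end{theorem}

The matrices $\hat\Sigma_i(k)$ are nondecreasing in $k$. If they converge, the limit of $\kappa(\eps)\hat\sigma_k(c)$ is a margin. Table~\ref{tab:kappa} compares $\kappa$ with the factor in Remark~\ref{rem:global}.

\begin{table}[h]
\centering
\caption{Quantile factors (rounded)}
\label{tab:kappa}
\begin{tabular}{c|ccccc}
$\eps$ & $0.5$ & $0.3$ & $0.1$ & $0.05$ & $0.01$\\ \hline
$\kappa(\eps)$ & $0.798$ & $1.077$ & $1.656$ & $1.966$ & $2.578$\\
$\zeta_{\eps/2}$ & $0.674$ & $1.036$ & $1.645$ & $1.960$ & $2.576$
\end{tabular}
\end{table}

\begin{remark}
The example in \cite{mark2021} has six states and probability level $0.7$. The corresponding Gaussian box PRS has the factor $(\chi_6^2(0.7))^{1/2}\approx2.69>\kappa(0.01)$. Summing \eqref{eq:covbound} over its twelve faces shows that the box built from $\hat\Sigma(k)$ contains $e(k)$ with probability at least $0.88$ under every rule. Here $k$ is the closed-loop time. We make no claim for a recursion that is restarted from zero at each sampling instant, as it is in \cite{mark2021}; see also \cite[Sec.~IV]{koehler2022}.
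\end{remark}

\subsection{Bias recursion}
Recursion \eqref{eq:cov} allows for perfectly correlated neighbors. It can be much cheaper to treat the fluctuation and the bias caused by the resets separately.

\begin{assum}
\label{ass:lyap}
There is $S=\mathrm{diag}(S_1,\dots,S_M)>0$ with $S\ge FSF^\top+W$.
\end{assum}

If $F^\top PF<P$ for a block diagonal $P>0$, as in the design of separable terminal costs, then a large multiple of $P^{-1}$ is such an $S$. Let $\Gamma$ have the entries $\Gamma_{ij}=\Vert S_i^{-1/2}F_{ij}S_j^{1/2}\Vert$. Starting from $\beta(0)=0$, set
\begin{align}
\mu(k+1)=\Gamma\beta(k),\quad\beta_i(k+1)=\psi(\mu_i(k+1)). \label{eq:bias}
\end{align}
Neighbors exchange one scalar per iteration.

\begin{theorem}
\label{thm:bias}
Let Assumption~\ref{ass:lyap} hold and $k\ge1$.
\begin{enumerate}[(a)]
\item For all $\eps\in(0,1/2]$, all rules and all $c$,
\begin{align*}
\Pp\Big(c^\top e(k)>\sum_i\beta_i(k)\Vert c_i\Vert_{S_i}+\zeta_\eps\Vert c\Vert_S\Big)\le\eps.
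\end{align*}
If $c$ is local, $\beta_i(k)$ may be replaced by $\mu_i(k)$.
\item Let all $n_i=1$, all $F_{ij}\ge0$, and $\eps\in(0,0.3]$. Let $q_i(k)$ be the $(1-\eps)$-quantile of $e_i(k)$ under the rule $\lambda_j=\mathbf 1\{\hat e_j\ge0\}$, $j\in\mathcal M$. Then, with $C_S=\max_j\sqrt{S_j/W_j}$,
\begin{align*}
q_i(k)\le(\beta_i(k)+\zeta_\eps)\sqrt{S_i}\le2.4\,C_S\,q_i(k).
\end{align*}
\end{enumerate}
\end{theorem}

The sequence $\beta(k)$ is nondecreasing. By \eqref{eq:psi} it converges if $\Gamma$ is Schur stable, and its limit then yields margins. If $W=I$ and $\Vert F\Vert<1$, one can take $S=(1-\Vert F\Vert^2)^{-1}I$, so that the factor in (b) depends on $\Vert F\Vert$ only.

\subsection{Main result}
We now allow arbitrary signs and block sizes, and do not use Assumption~\ref{ass:lyap}. We compare a stochastic and a deterministic quantity, both measured in units of the local noise.

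\begin{definition}
The \emph{uniform margin} $q(\eps)$ is the smallest number that is a margin at risk $\eps$ for every local $c$ with $\Vert c\Vert_W=1$. It is $\infty$ if there is no such number.

The \emph{peak-to-peak gain} $r\in[1,\infty]$ is the supremum of $\Vert e_i(k)\Vert_{W_i^{-1}}$ in \eqref{eq:error} over all $i$ and $k$, all patterns, and all deterministic disturbances with $\Vert w_j(t)\Vert_{W_j^{-1}}\le1$ for all $j,t$.
\end{definition}

Thus $r$ is the radius of a robust tube. For scalar subsystems with $W=I$ and a Schur stable $F$ with nonnegative entries, it is the largest row sum of $(I-F)^{-1}$.

\begin{theorem}
\label{thm:main}
Let $\eps\in(0,0.3]$. Then $q=q(\eps)$ is finite if and only if $r$ is finite, and in that case
\begin{align}
q&\le r\Big(\sqrt{\bar n}+\sqrt{2r\ln(2d)+2\ln(1/\eps)}\Big), \label{eq:upper}\\
r&\le\frac{23\,q}{\psi(-q-1)}. \label{eq:lower}
\end{align}
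Hence, on any family of networks with bounded $d$ and $\bar n$, the uniform margin is bounded if and only if the peak-to-peak gain is bounded. Inequality \eqref{eq:lower} remains true if $q$ is defined using only rules in which $\lambda_j(k)$ is binary and depends on $k$ and $\hat e_j(k)$ alone.
\end{theorem}

The reason for \eqref{eq:lower} is that a subsystem which discards errors of one sign turns zero-mean noise into a persistent input. These inputs add up through the couplings like worst-case disturbances. Since $\psi(-x)\sim\varphi(x)/x^2$, the inequality gives $q\ge(1-o(1))\sqrt{2\ln r}$ as $r\to\infty$. Section~\ref{sec:trees} shows that both the order $\sqrt{\ln r}$ and the order $r$ occur.

\section{Numerical examples}
\label{sec:example}
All values below come from closed-form expressions.

\subsection{Resetting whenever it is locally feasible}
The lower bound in Theorem~\ref{thm:main} concerns the worst rule. We first show that the effect also arises in an ordinary tracking controller.

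Take scalar subsystems with $B=C=W=I$, $K=0$ and $x(0)=0$. Subsystem $1$ is driven by $\nu=M-1$ others through $A_{1j}=1/(2\sqrt\nu)$, $j\ge2$, and all other entries of $A$ vanish. Then $\Vert F\Vert=1/2$, and the stationary covariance without resets is $\Sigma=\mathrm{diag}(5/4,1,\dots,1)$ for every $\nu$.

Put $\tau_i=1.96\sqrt{\Sigma_{ii}}$. We impose $x_i\le\tau_i$ and $-x_i\le3+\tau_i$, each at risk $0.05$, and leave the inputs unconstrained. Tightening by $\tau_i$, which is valid for common resets by Remark~\ref{rem:global}, gives $z\in[-3,0]^M$. Let $N=1$ and $Q=R=T=I$. Every $z(0|k)$ in this box is feasible. We let subsystem $i$ use $\lambda_i(k)=0$ if $x_i(k)\in[-3,0]$, and $\lambda_i(k)=1$ otherwise.

After elimination of the inputs, the cost is convex in $z_s$. Its gradient at $z_s=0$ is $-2y_{ref}$ plus a term that is bounded over the box. For an unreachable reference with sufficiently large positive entries, the optimizer is therefore always $z(1|k)=z_s=0$. Consequently $\hat e(k)=x(k)$.

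For $k\ge1$, the errors $e_j(k)$, $j\ge2$, are independent copies of $g\,\mathbf 1\{g\notin[-3,0]\}$. They have mean $\varphi(0)-\varphi(3)>0.394$ and variance below $0.36$. For all $k\ge2$ it follows that
\begin{align*}
\E\,x_1(k)\ge0.197\sqrt\nu,\qquad \mathrm{var}\,x_1(k)\le1.09,
\end{align*}
whereas $\tau_1<2.2$. By Cantelli's inequality, the violation probability $\Pp(x_1(k)>\tau_1)$ exceeds $0.73$ for $\nu=400$ and tends to one as $\nu\to\infty$. A common $\lambda$ would be safe. However, it must equal one as soon as some $x_j(k)$ is positive, so for $k\ge1$ the measurement enters $z(0|k)$ with probability at most $2^{-\nu}$.

For $\nu=400$, Theorem~\ref{thm:cov} with $\theta_{ij}=1/|\mathcal N_i|$ gives the margin $19.8$ for $x_1$. Theorem~\ref{thm:bias}(a) with $S=\Sigma$ gives $10\varphi(0)+\zeta_{0.05}\sqrt{5/4}\approx5.83$. For orientation, a normal approximation of the smallest possible margin is $5.70$.

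\subsection{Networks with bounded neighborhoods}
\label{sec:trees}
Consider a rooted tree of depth $D$ in which every inner vertex has $\nu\ge2$ children. Let $n_i=1$ and $W=I$. Put $F_{ij}=a>0$ if $j$ is a child of $i$, and $F_{ij}=0$ otherwise. Assume $\Vert F\Vert^2=a^2\nu<1$ and $\eps\le0.3$. We can take $S=C_S^2I$ with $C_S=(1-a^2\nu)^{-1/2}$. For common resets, the tightening $\zeta_{\eps/2}C_S$ suffices at every depth.

For local resets, $r=\sum_{\ell=0}^D(a\nu)^\ell$. The largest entry of the limit of \eqref{eq:bias} is the value $\beta^*$ at the root, obtained by applying $x\mapsto\psi(a\nu x)$ to zero $D+1$ times. Theorem~\ref{thm:bias} gives
\begin{align*}
(\beta^*+\zeta_\eps)/2.4\le q(\eps)\le C_S(\beta^*+\zeta_\eps),
\end{align*}
and \eqref{eq:psi} gives $\varphi(0)(a\nu)^D\le\beta^*\le\varphi(0)r$. There are three regimes as $D\to\infty$.
\begin{itemize}
\item If $a\nu<1$, then $q(\eps)$ is bounded.
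\item If $a\nu=1$, then $r=D+1$. Each iteration adds at most $0.4$, and at most $0.4/r$ once $\sqrt{2\ln r}$ has been reached. Hence $\beta^*\le\sqrt{2\ln r}+0.8$. Together with \eqref{eq:lower}, this shows that $q(\eps)$ has order $\sqrt{\ln r}$.
\item If $a\nu>1$, then $q(\eps)$ has order $r$. For $\nu=4$ and $a=0.4$ it grows like $M^{\log_41.6}\approx M^{0.34}$, although $d=5$ and $\Vert F\Vert=0.8$.
\end{itemize}

\section{Conclusion}
Under independent Gaussian noise, local resets are compatible with closed-loop half-space chance constraints, and the recursions \eqref{eq:cov} and \eqref{eq:bias} supply the tightening when they converge. For bounded neighborhoods and subsystem dimensions and risk at most $0.3$, a tightening for all rules scales with the network exactly when the peak-to-peak gain does. A particular rule may need less. We have not addressed closed-loop cost or convergence of the mean output. We also do not know whether the power $r^{3/2}$ in \eqref{eq:upper} can be lowered to $r$, or whether $\kappa(\eps)$ can be replaced by $\zeta_{\eps/2}$ for small $\eps$.

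\begin{appendix}
\subsection{Auxiliary lemmas}
Given a direction $c$, a time $k\ge1$ and a pattern, define
\begin{align*}
a(k)=\Lambda(k)c,\quad a(t)=\Lambda(t)F^\top a(t+1),\quad1\le t<k.
\end{align*}
Repeated substitution of \eqref{eq:error} gives
\begin{align}
c^\top e(k)=\sum_{t=1}^ka(t)^\top w(t-1). \label{eq:dual}
\end{align}
For a rule, this identity holds on each sample path with the pattern realized on that path. Put $\Omega_t=\sum_{s=1}^t|a(s)|_1$.

\begin{lemma}
\label{lem:dual}
\begin{enumerate}[(a)]
\item If $W=I$, then $r$ is the supremum of $\Omega_k$ over local unit vectors $c$, times $k$ and binary patterns.
\item If $W=I$, $r<\infty$ and $c$ is a local unit vector, then $\Omega_{k-\ell}\le r(1-1/r)^\ell$ for all patterns and $0\le\ell<k$.
\item Under Assumption~\ref{ass:lyap}, $\sum_t\Vert a(t)\Vert_W^2\le\Vert c\Vert_S^2$ for all patterns and all $c$.
\end{enumerate}
\end{lemma}
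\begin{proof}
(a) The maximum of \eqref{eq:dual} over $\Vert w_j(t)\Vert\le1$ is $\Omega_k$. This is convex in each single $\lambda_j(t)$, so binary patterns suffice.

(b) Splitting an arbitrary $c$ into blocks gives $\Omega_k\le r|c|_1$. Apply this with final time $t$, direction $a(t)$, and $\Lambda(t)$ replaced by $I$. We obtain $\Omega_t\le r|a(t)|_1=r(\Omega_t-\Omega_{t-1})$, that is, $\Omega_{t-1}\le(1-1/r)\Omega_t$. Now iterate from $\Omega_k\le r$.

(c) As $S$ is block diagonal, $\Vert a(t-1)\Vert_S\le\Vert F^\top a(t)\Vert_S$, where $a(0)=0$. Therefore $\Vert a(t)\Vert_W^2\le\Vert a(t)\Vert_S^2-\Vert a(t-1)\Vert_S^2$. Sum over $t$ and use $\Vert a(k)\Vert_S\le\Vert c\Vert_S$.
\end{proof}

For each disturbance realization, let $G_k(c)$ be the maximum of $c^\top e(k)$ over all patterns. Then $G_0=0$, $G_k(c)\ge0$, and every rule satisfies $c^\top e(k)\le G_k(c)$. Define also
\begin{align*}
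\hat G_{k+1}(c)=G_k(F^\top c)+c^\top w(k),
\end{align*}
where the two terms are independent.

\begin{lemma}
\label{lem:envelope}
The map $c\mapsto G_k(c)$ is subadditive, and $G_{k+1}(c)=\hat G_{k+1}(c)^+$ for local $c$. For $k\ge1$, both $G_k(c)$ and $\hat G_k(c)$ are convex, $s_k(c)$-Lipschitz functions of the standard Gaussian vector $(W^{-1/2}w(t))_{t<k}$. Here $s_k(c)$ is the largest standard deviation of $c^\top e(k)$ over all patterns. Under Assumption~\ref{ass:lyap}, $s_k(c)\le\Vert c\Vert_S$.
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, $G_k(c)$ is a maximum of functions that are linear in $c$ and linear in the disturbances. The variable $\hat G_k(c)$ is the same maximum restricted to $\Lambda(k)=I$. This gives subadditivity, convexity and the Lipschitz constant. For $c$ local at $i$,
\begin{align*}
c^\top e(k+1)=\lambda_i(k+1)\big((F^\top c)^\top e(k)+c^\top w(k)\big),
\end{align*}
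and maximizing gives the recursion. The last claim is Lemma~\ref{lem:dual}(c).
\end{proof}

We use three published facts about a standard Gaussian vector $\xi\in\mathbb R^n$. Let $\mathbb A,\mathbb B$ be closed convex sets with $\Pp(\xi\in\mathbb A)\ge\Phi(u)$ and $\Pp(\xi\in\mathbb B)\ge\Phi(u')$. For $\vartheta\in[0,1]$ and $t\ge0$,
\begin{align}
\Pp(\xi\in\vartheta\mathbb A+(1-\vartheta)\mathbb B)&\ge\Phi(\vartheta u+(1-\vartheta)u'), \label{eq:ehrhard}\\
\Pp(\mathrm{dist}(\xi,\mathbb A)\le t)&\ge\Phi(u+t), \label{eq:iso}\\
\Pp(\Vert\xi\Vert>\sqrt n+t)&\le\exp(-t^2/2). \label{eq:norm}
\end{align}
These are Ehrhard's inequality \cite{ehrhard1983}, and Gaussian isoperimetry and concentration \cite{ledoux2001}.

Write $X\preceq Y$ if $\E f(X)\le\E f(Y)$ for all nondecreasing convex $f$. In the next lemma, (a)--(c) are standard consequences of \eqref{eq:ehrhard} and \eqref{eq:iso}; compare \cite{paouris2018}. In particular, the comparison of median and mean in (a) is due to Kwapie\'n. Part (d) combines them with the variational bound for conditional value-at-risk \cite{rockafellar2000}.

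\begin{lemma}
\label{lem:gauss}
Let $X$ be a convex, $s$-Lipschitz function of $\xi$. Let $\eps\in(0,1/2]$, and let $x_\eps$ be the smallest number with $\Pp(X>x_\eps)\le\eps$. Then
\begin{enumerate}[(a)]
\item $x_\eps\le\E X+s\zeta_\eps$,
\item $\E X^+\le\E(\E X+sg)^+$,
\item $\E X\le x_\eps+s\psi(-\zeta_\eps)$,
\item $X\preceq\sigma|g|$ with $\sigma\ge0$ implies $x_\eps\le\kappa(\eps)\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X^*(u)$ be the smallest $x$ with $\Pp(X\le x)\ge\Phi(u)$. Then $X^*$ is nondecreasing, $X^*(g)$ has the law of $X$, and $x_\eps=X^*(\zeta_\eps)$. Applied to the sublevel sets $\{X\le X^*(u)\}$, inequality \eqref{eq:ehrhard} shows that $X^*$ is convex, and \eqref{eq:iso} shows that it is $s$-Lipschitz.

(a) We have $x_\eps\le X^*(0)+s\zeta_\eps$, and $X^*(0)\le\E X$ by Jensen's inequality.

(b) The function $\Delta(u)=\E X+su-X^*(u)$ is nondecreasing, and $\E\Delta(g)=0$. Moreover,
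\begin{align*}
(X^*+\Delta)^+\ge(X^*)^++\mathbf 1\{X^*>0\}\Delta.
\end{align*}
Evaluated at $g$, the last term has nonnegative mean, because two nondecreasing functions of $g$ have nonnegative covariance.

(c) Take expectations in $X^*(g)\le x_\eps+s(g-\zeta_\eps)^+$.

(d) Choose $\alpha$ with $\eta(\alpha)=\zeta_\eps$ and put $t=\sigma\zeta_{\alpha/2}$. By Jensen's inequality conditioned on $g>\zeta_\alpha$,
\begin{align*}
x_\eps&\le\E\{X^*(g)\mid g>\zeta_\alpha\}\le t+\alpha^{-1}\E(X-t)^+\\
&\le t+\alpha^{-1}\E(\sigma|g|-t)^+=\sigma\eta(\alpha/2).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:mpc}}
At time $k+1$, take all $\lambda_i=1$, keep $(z_s,v_s)$, shift the previous input sequence and append $v_s$. This point is feasible for every disturbance and reference. The values of $\lambda$ that are actually selected form a rule. By \eqref{eq:tube} and the definition of $\mathbb Z$,
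\begin{align*}
H_lx(k)+L_lu(k)\le h_l-\tau_l+(H_l+L_lK)e(k),
\end{align*}
and \eqref{eq:cc} follows because $\tau_l$ is a margin. $\quad\blacksquare$

\subsection{Proof of Theorem \ref{thm:cov}}
For $c$ local at $i$, the Cauchy--Schwarz inequality gives
\begin{align*}
\hat\sigma_k(F^\top c)^2\le\sum_{j\in\mathcal N_i}\theta_{ij}^{-1}\Vert F_{ij}^\top c_i\Vert_{\hat\Sigma_j(k)}^2.
\end{align*}
By \eqref{eq:cov}, therefore,
\begin{align}
\hat\sigma_k(F^\top c)^2+\Vert c\Vert_W^2\le\hat\sigma_{k+1}(c)^2. \label{eq:cs}
\end{align}

\subsection*{Gaussian disturbances}
We prove by induction that $G_k(c)\preceq\hat\sigma_k(c)|g|$ for all $c$. Part (a) then follows from Lemmas~\ref{lem:envelope} and \ref{lem:gauss}(d). The case $k=0$ is trivial.

First let $c$ be local. Put $\sigma=\hat\sigma_k(F^\top c)$ and $\sigma'=\Vert c\Vert_W$, and let $g'$ be an independent copy of $g$. If $f$ is nondecreasing and convex, so is $x\mapsto\E f((x+\sigma'g')^+)$. Lemma~\ref{lem:envelope} and the induction hypothesis yield
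\begin{align*}
\E f(G_{k+1}(c))&\le\E f\big((\sigma|g|+\sigma'g')^+\big)\\
&\le\E f\big(\big|\sigma|g|+\sigma'g'\big|\big)\\
&=\E f\big(|\sigma g+\sigma'g'|\big)\le\E f\big(\hat\sigma_{k+1}(c)|g|\big).
\end{align*}
The equality uses the symmetry of $g'$, and the last step uses \eqref{eq:cs}.

Now split a general $c\ne0$ into its nonzero local parts $c^{(i)}$. Put $\sigma_i=\hat\sigma_{k+1}(c^{(i)})>0$ and $\bar\sigma=\sum_i\sigma_i=\hat\sigma_{k+1}(c)$. Subadditivity and convexity give
\begin{align*}
\E f(G_{k+1}(c))\le\sum_i\frac{\sigma_i}{\bar\sigma}\E f\Big(\frac{\bar\sigma}{\sigma_i}G_{k+1}(c^{(i)})\Big)\le\E f(\bar\sigma|g|),
\end{align*}
which completes the induction.

\subsection*{General disturbances}
We show $\E(c^\top e(k))^2\le\hat\sigma_k(c)^2$ by induction. For local $c$ we have $|c^\top e(k+1)|\le|c^\top\hat e(k+1)|$. Since $w(k)$ has zero mean and is independent of $e(k)$,
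\begin{align*}
\E(c^\top e(k+1))^2\le\hat\sigma_k(F^\top c)^2+\Vert c\Vert_W^2\le\hat\sigma_{k+1}(c)^2.
\end{align*}
Minkowski's inequality extends this to all $c$, and Markov's inequality gives (b).

\subsection*{Sharpness}
Suppose that $\kappa'$ can replace $\kappa(\eps)$. Take $M=1$, $F=W=\theta_{11}=1$ and $\lambda=\mathbf 1\{\hat e\ge0\}$. Then $\hat\Sigma(k)=k$ and $e(k+1)=(e(k)+w(k))^+$. Hence $e(k)$ has the law of the maximum of a standard Gaussian random walk over the times $0,\dots,k$ \cite{lindley1952}, and $e(k)/\sqrt k$ converges in law to $|g|$ \cite{erdos1946}. This forces $\kappa'\ge\zeta_{\eps/2}$.

For $\eps=1/2$, feed $\nu$ independent copies of this system, each with coefficient $1/\nu$, into one further scalar subsystem. Let it have unit noise variance, no self-coupling and weights $1/(\nu+1)$, and let it never reset. As $\nu\to\infty$, its error at time $k+1$ tends in law to $\E e(k)+g$, and its $\hat\Sigma(k+1)$ tends to $k+1$. Thus $\kappa'\ge\E e(k)/\sqrt{k+1}$. Letting $k\to\infty$, Fatou's lemma gives $\kappa'\ge\E|g|=\kappa(1/2)$. By continuity at fixed $k$, both lower bounds persist if only Schur stable $F$ are admitted.

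Finally, the expansion of Mills' ratio gives $\eta(\alpha)=\zeta_\alpha+(1+o(1))/\zeta_\alpha$ as $\alpha\to0$, and hence $\Pp(g>\eta(\alpha))\sim\alpha\exp(-1)$. For $\alpha=\eta^{-1}(\zeta_\eps)$, both $\eps=\Pp(g>\eta(\alpha))$ and $\Pp(|g|>\kappa(\eps))=2\Pp(g>\eta(\alpha/2))$ are therefore asymptotic to $\alpha\exp(-1)$. $\quad\blacksquare$

\subsection{Proof of Theorem \ref{thm:bias}}
\subsection*{Validity}
We claim that $\E G_k(c)\le\sum_i\beta_i(k)\Vert c_i\Vert_{S_i}$ for all $c$. This holds for $k=0$. Assume it for $k$, and let $c$ be local at $i$ with $\Vert c\Vert_S=1$. Then
\begin{align}
\E\hat G_{k+1}(c)\le\sum_j\beta_j(k)\Vert F_{ij}^\top c_i\Vert_{S_j}\le\mu_i(k+1). \label{eq:mean}
\end{align}
By Lemma~\ref{lem:envelope}, $\hat G_{k+1}(c)$ is convex and $1$-Lipschitz. Lemma~\ref{lem:gauss}(b) gives $\E G_{k+1}(c)\le\psi(\mu_i(k+1))=\beta_i(k+1)$. Positive homogeneity and subadditivity in $c$ complete the induction.

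Lemma~\ref{lem:gauss}(a), applied to $G_k(c)$, proves the first statement in (a). For local $c$, apply it to $\hat G_k(c)$ and use \eqref{eq:mean}. The resulting threshold is nonnegative, so it is also valid for $G_k(c)=\hat G_k(c)^+$.

\subsection*{Optimality}
The left inequality in (b) follows from (a). Under the stated rule, $e(k+1)=(Fe(k)+w(k))^+$ componentwise. Since all $F_{ij}\ge0$, induction shows that this process dominates the error under every pattern. Thus $e_i(k)=G_k(c)$, where $c$ is the $i$-th unit vector.

Let $m(k)=\E e(k)$ and $b_i(k)=\beta_i(k)\sqrt{S_i}$. Jensen's inequality, used as in \cite[Sec.~3]{ferrari2004}, and \eqref{eq:bias} give
\begin{align*}
m_i(k+1)&\ge\E\big([Fm(k)]_i+\sqrt{W_i}\,g\big)^+,\\
b_i(k+1)&=\E\big([Fb(k)]_i+\sqrt{S_i}\,g\big)^+.
\end{align*}
The map $(x,s)\mapsto\E(x+sg)^+$, $s\ge0$, is positively homogeneous and nondecreasing in both arguments. Induction therefore gives $b_i(k)\le C_Sm_i(k)$ for all $i$ and $k$.

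Put $s=s_k(c)\ge\sqrt{W_i}$. Since $G_k(c)$ dominates a centered Gaussian variable with standard deviation $s$, we have $q_i(k)\ge s\zeta_\eps$. By Lemma~\ref{lem:gauss}(c),
\begin{align*}
m_i(k)\le\big(1+\psi(-\zeta_\eps)/\zeta_\eps\big)q_i(k)\le1.4\,q_i(k),
\end{align*}
because $\psi(-x)/x$ decreases for $x>0$ and is below $0.37$ at $x=\zeta_{0.3}$. Hence
\begin{align*}
b_i(k)+\zeta_\eps\sqrt{S_i}\le C_S(m_i(k)+\zeta_\eps s)\le2.4\,C_Sq_i(k).\quad\blacksquare
\end{align*}

\subsection{Proof of Theorem \ref{thm:main}}
The change of coordinates $e_i\mapsto W_i^{-1/2}e_i$ commutes with the resets and preserves $q$, $r$ and the neighborhoods. We may thus assume $W=I$. We show that $r<\infty$ implies \eqref{eq:upper} and that $q<\infty$ implies \eqref{eq:lower}. The statement on families follows because both right-hand sides are increasing.

\subsection*{A finite gain yields a margin}
Fix $k\ge1$ and a unit vector $c$ that is local at $i$. Let $\mathcal I_0=\{i\}$ and $\mathcal I_{\ell+1}=\bigcup_{j\in\mathcal I_\ell}\mathcal N_j$. For every pattern, $a(k-\ell)$ is supported on $\mathcal I_\ell$, and $|\mathcal I_\ell|\le d^\ell$. For real $\ell\ge0$ put
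\begin{align*}
\rho_\ell=\sqrt{\bar n}+\sqrt{2(\ell+1)\ln(2d)+2\ln(1/\eps)},
\end{align*}
and let $\rho_{-1}=0$. Consider the event that $\Vert w_j(k-\ell-1)\Vert\le\rho_\ell$ for all $0\le\ell<k$ and $j\in\mathcal I_\ell$. By \eqref{eq:norm}, it fails with probability at most $\sum_{\ell\ge0}d^\ell\eps(2d)^{-\ell-1}\le\eps$.

On this event, \eqref{eq:dual}, summation by parts and Lemma~\ref{lem:dual}(b) give, simultaneously for all patterns,
\begin{align*}
c^\top e(k)&\le\sum_{\ell=0}^{k-1}|a(k-\ell)|_1\rho_\ell=\sum_{\ell=0}^{k-1}\Omega_{k-\ell}(\rho_\ell-\rho_{\ell-1})\\
&\le r\sum_{\ell\ge0}(1-1/r)^\ell(\rho_\ell-\rho_{\ell-1})\\
&=r\sum_{\ell\ge0}\frac1r(1-1/r)^\ell\rho_\ell\le r\rho_{r-1}.
\end{align*}
The last step is Jensen's inequality for the concave function $\ell\mapsto\rho_\ell$ and the geometric distribution with mean $r-1$. This proves \eqref{eq:upper}.

\subsection*{A margin bounds the gain}
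Let $q<\infty$. Taking $k=1$ shows $q\ge\zeta_\eps>1/2$. Fix a local unit vector $c$, a time $k$ and a binary pattern $\bar\lambda$. Let $a(t)$ be the associated deterministic vectors, and put
\begin{align*}
\omega_{jt}=\Vert a_j(t)\Vert,\quad\Omega=\sum_{j,t}\omega_{jt},\quad\sigma^2=\sum_{j,t}\omega_{jt}^2.
\end{align*}
By Lemma~\ref{lem:dual}(a) it suffices to bound $\Omega$, and we may assume $\Omega>0$. Under $\bar\lambda$, the variable $c^\top e(k)$ is centered Gaussian with variance $\sigma^2$. Hence $\sigma\le q/\zeta_\eps\le2q$.

From now on, $e$ and $\hat e$ are generated by the rule
\begin{align*}
\lambda_j(t)=\bar\lambda_j(t)\,\mathbf 1\{a_j(t)^\top\hat e_j(t)\ge0\},\quad1\le t\le k,
\end{align*}
with $\lambda_j(t)=1$ at other times. The vectors $a(t)$ remain those of $\bar\lambda$. Let $Y_t=\sum_j(a_j(t)^\top\hat e_j(t))^+$ and $Y_0=0$. By the definition of $a(t)$, we have $c^\top e(k)=Y_k$ and $a(t)^\top Fe(t-1)=Y_{t-1}$. Using $x^+=x+x^-$, we obtain
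\begin{align}
Y_t=Y_{t-1}+a(t)^\top w(t-1)+\sum_j(a_j(t)^\top\hat e_j(t))^-. \label{eq:rectify}
\end{align}
In what follows we omit pairs with $\omega_{jt}=0$. Define
\begin{align*}
p_{jt}=\frac{a_j(t)^\top[Fe(t-1)]_j}{\omega_{jt}},\qquad g_{jt}=\frac{a_j(t)^\top w_j(t-1)}{\omega_{jt}}.
\end{align*}
The $g_{jt}$ are independent standard normal variables, and $p_{jt}$ depends only on $w(0),\dots,w(t-2)$. Summing \eqref{eq:rectify} gives
\begin{align}
c^\top e(k)=\sum_{j,t}\omega_{jt}\big(g_{jt}+(p_{jt}+g_{jt})^-\big). \label{eq:sum}
\end{align}

Setting $\Lambda(t)=I$ at a single time $t$ yields another rule, for which the error at time $t$ is the present $\hat e(t)$. As $q$ is a margin for every local unit vector, $\Pp(p_{jt}+g_{jt}>q)\le\eps$. By independence,
\begin{align}
\Pp(p_{jt}>q+1)\le\eps/\Phi(1)<0.36. \label{eq:pred}
\end{align}
Let $\chi_{jt}=\mathbf 1\{p_{jt}\le q+1\}$ and $\delta=\E(q+1+g)^-=\psi(-q-1)$. Since $(p_{jt}+g_{jt})^-\ge\chi_{jt}(q+1+g_{jt})^-$, identity \eqref{eq:sum} implies
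\begin{align*}
c^\top e(k)&\ge\delta\sum_{j,t}\omega_{jt}\chi_{jt}+Z,\qquad Z=\sum_{j,t}\omega_{jt}Z_{jt},\\
Z_{jt}&=g_{jt}+\chi_{jt}\big((q+1+g_{jt})^--\delta\big).
\end{align*}
Given $w(0),\dots,w(t-2)$, the $Z_{jt}$ are independent over $j$ and have mean zero. Each equals either $g_{jt}$ or $\max(g_{jt},-q-1)-\delta$, so it is a $1$-Lipschitz function of $g_{jt}$ and has conditional variance at most one. Hence all $Z_{jt}$ are uncorrelated, and $\E Z^2\le\sigma^2\le4q^2$. Chebyshev's inequality, and Markov's inequality with \eqref{eq:pred}, give
\begin{align*}
&\Pp(Z\le-8q)\le1/16,\\
&\Pp\Big(\sum_{j,t}\omega_{jt}(1-\chi_{jt})\ge0.6\,\Omega\Big)\le0.6.
\end{align*}
Therefore $c^\top e(k)>0.4\,\delta\Omega-8q$ with probability at least $0.3375>\eps$. Since $q$ is a margin for $c$, this forces $0.4\,\delta\Omega-8q\le q$. Thus $\Omega\le23q/\delta$, which proves \eqref{eq:lower}.

In every rule used in this part, $\lambda_j(t)$ is binary and depends on $t$ and $\hat e_j(t)$ alone. This gives the last statement of the theorem. $\quad\blacksquare$
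\end{appendix}

\end{document}
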